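# SPURIOUS CUT-POINTS OF TIED QUANTIZED CHAINS: A SHARP MIXING THRESHOLD

Claude

*Autonomous unpublished manuscript*

RÉSUMÉ – Points de coupure fictifs des chaînes quantifiées liées : un seuil de mélange optimal

*Nous considérons deux chaînes quantifiées liées, stationnaires et indépendantes, de lois marginales continues et de support plein. Si les sommes partielles de leurs coefficients de β-mélange sont $O((\log\log n)^2)$, alors, presque sûrement, l'estimateur croisé ne peut converger que vers un vrai point de coupure. Un exemple montre que cet ordre de grandeur est optimal. Pour la convergence en probabilité vers une constante, le seuil est la sommabilité des coefficients.*

MOTS CLÉS – Chaînes quantifiées liées, Maxima fictifs, Points de coupure, Régularité absolue

SUMMARY – *Cassandro, Collet, Duarte, Galves and Garcia estimate a cut-point of a family of tied quantized chains by the point where two empirical distribution functions differ most. We ask whether the convergence of this estimator implies that a cut-point is present. The two chains are assumed stationary and independent of each other, with continuous marginal laws of full support. If the partial sums of their β-mixing coefficients are $O((\log\log n)^2)$, then almost surely the estimator either diverges or converges to a genuine cut-point. This order is optimal. Within any bound of larger order we construct two chains with the same law for which the estimator converges almost surely to a prescribed interior point. For convergence in probability to a constant, the threshold is the summability of the coefficients.*

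KEYWORDS – Absolute regularity, Cut-points, Kolmogorov-Smirnov statistic, Spurious maxima, Tied quantized chains

## 1. INTRODUCTION

In the model of Cassandro *et al.* [2007], the sonority of a language is a stationary process with values in $[0,1]$. Universal cut-points divide this interval into regions. Languages visit the regions with their own frequencies, but share the distribution inside each region.

The cut-points are estimated by locating the largest gap between the empirical distribution functions of two languages. Theorem 1 of that paper shows that this *cross estimator* converges almost surely to a cut-point, provided that the frequencies differ in every region and the largest theoretical gap is attained only once. Ergodicity is its only condition on the dependence.

The analysis of data relies on the opposite implication. An empirical gap always has a maximum, and a maximum is accepted as a cut-point when its position is stable. The strongest stability one could ask for is almost sure convergence.

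In the present paper we determine how far the consistency theorem can be reversed. Consider two independent chains whose marginal laws are continuous and have full support, and let $V(n)$ be the partial sums of their β-mixing coefficients. The converse holds when
$$V(n)=O\big((\log\log n)^2\big).$$
It fails as soon as this bound is replaced by one of larger order. Two identical languages can then produce an estimator which converges almost surely to any interior point chosen in advance.

Spurious limits in probability can be deduced from the results of Dehling and Taqqu [1989] on long memory, in a regime where $V$ grows at least like a power of $n$. To our knowledge, the almost sure phenomenon and the thresholds for both modes of convergence are new.

Section 2 states the converse theorem. Section 3 describes the example showing that it cannot be improved. Section 4 compares these results with earlier work. All proofs are in the appendix.

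## 2. GENUINE AND SPURIOUS CUT-POINTS

Two languages are represented by processes $(S_t)_{t\in\mathbb Z}$ and $(S'_t)_{t\in\mathbb Z}$ with values in $[0,1]$. The letters $F$ and $F'$ denote both their marginal laws and the corresponding distribution functions.

ASSUMPTION 1. *The two processes are stationary and independent of each other. There are cut-points $0=c_0<\dots<c_{N+1}=1$, atomless probability measures $\pi_j$ with support $[c_j,c_{j+1}]$, and positive weights $p(j),p'(j)$ such that*
$$F=\sum_{j=0}^N p(j)\,\pi_j,\qquad F'=\sum_{j=0}^N p'(j)\,\pi_j .$$

Some or all of the weights of the two languages may coincide. For $1\le j\le N$, we call $c_j$ *genuine* if
$$p(j-1)/p'(j-1)\ne p(j)/p'(j).$$
Any other cut-point can be removed from the description of the pair by merging the two adjacent regions.

Put
$$D_T(r)=\sum_{t=1}^T\big(\mathbf 1\{S_t\le r\}-\mathbf 1\{S'_t\le r\}\big),\qquad Z_T=D_T-T(F-F').$$
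The cross estimator $\hat c_T$ is the smallest maximizer of $|D_T|$.

Let $\beta_S(n)$ be the total variation distance, normalized to be at most 1, between the joint law of $(S_t)_{t\le0}$ and $(S_t)_{t\ge n}$ and the product of their laws. We set
$$\beta(n)=\beta_S(n)+\beta_{S'}(n),\qquad V(n)=1+\sum_{k=1}^n\beta(k).$$

The first result says that the fluctuations near a single point cannot dominate forever. It does not require the chains to be tied.

PROPOSITION 1. *Let $S,S'$ be independent stationary processes with continuous $F,F'$ and $V(n)=O((\log\log n)^2)$. Let $I$ be a closed interval with $F(I)>0$ which is a neighborhood in $[0,1]$ of a point $c$. Then there are $r_0\in I$ and a neighborhood $U\subset I$ of $c$ such that, almost surely, the event*
$$\Omega_T=\Big\{Z_T(r_0)>\sup_{r\in U}|Z_T(r)|\Big\}$$
*occurs for infinitely many $T$. If $V$ is bounded, they can be chosen so that also $\limsup_T\mathbb P(\Omega_T)>0$.*

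THEOREM 1. *Suppose that Assumption 1 holds.*

*(a) If $V(n)=O((\log\log n)^2)$, then almost surely $\hat c_T$ either has no limit or converges to a genuine cut-point.*

*(b) If $V$ is bounded and $\hat c_T$ converges in probability to a constant, then this constant is a genuine cut-point.*

For $N=1$, part (a) and the theorem of Cassandro *et al.* give an equivalence. Under the stated bound on $V$, the estimator converges almost surely if $p\neq p'$ and diverges almost surely if $p=p'$.

## 3. A MODEL WITH SPURIOUS CUT-POINTS

To find several cut-points, Cassandro *et al.* apply their estimator inside the intervals of a covering. Let $\hat c_T(a,b)$ be the cross estimator computed from the two empirical distributions conditioned on $(a,b)$. Almost surely $\hat c_T(0,1)=\hat c_T$.

THEOREM 2. *Let $\mathcal P\subset(0,1)$ be finite and nonempty, and let $(a_n)$ be a positive sequence.*

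*(a) Suppose that $a_n/(\log\log n)^2\to\infty$. There is a stationary ergodic process with uniform marginal law such that two independent copies of it satisfy $V(n)\le a_n$ for all large $n$, and*
$$\operatorname{dist}\big(\hat c_T(a,b),\ \mathcal P\cap(a,b)\big)\longrightarrow0\quad\text{almost surely}\tag{1}$$
*for each interval $(a,b)\subset[0,1]$ which meets $\mathcal P$ and has its endpoints outside $\mathcal P$. In particular, if $\mathcal P=\{c\}$, then $\hat c_T\to c$ almost surely.*

*(b) If we only suppose that $a_n\to\infty$, the same holds with convergence in probability.*

The two languages have the same law, so Assumption 1 holds with $N=0$ and there is no genuine cut-point.

For an illustration, take $\mathcal P=\{0.191,\,0.456,\,0.673,\,0.932\}$, the values in the last rows of Table 1 of Cassandro *et al.* Give eight independent languages the law provided by part (a). For all 28 pairs, the estimators on their intervals $(0,0.3)$, $(0.3,0.55)$, $(0.55,0.8)$ and $(0.8,1)$ converge almost surely to these four values.

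We now describe the process. It depends on a set $\mathcal M\subset\{2,4,8,\dots\}$ and on positive widths $w(1)\ge w(2)\ge\dots$ tending to zero. We take $w(1)$ so small that the intervals $[c,c+w(1)]$, $c\in\mathcal P$, are disjoint subsets of $(0,1)$.

Let $L_t,Y_t,\xi_t$, $t\in\mathbb Z$, be independent. The variables $Y_t$ and $\xi_t$ are uniform on $[0,1]$, and
$$\mathbb P(L_t=M)=M^{-2}\quad(M\in\mathcal M),$$
with the remaining probability assigned to $L_t=1$. Note that $\mathbb EL_t<2$.

Call $s$ a *regeneration time* if $t+L_t\le s$ for all $t<s$. This event has probability $\prod_{k\ge1}\mathbb P(L_0\le k)>0$, so regeneration times are unbounded in both directions. An orbit of the map $t\mapsto t+L_t$ visits every regeneration time after its starting point. The orbits of the regeneration times therefore define a stationary partition of $\mathbb Z$ into blocks $\{s,\dots,s+L_s-1\}$. For $t$ in the block starting at $s$, set
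$$S_t=\begin{cases}c+w(L_s)\,\xi_s&\text{if }Y_t\in[c,c+w(L_s)]\text{ for some }c\in\mathcal P,\\ Y_t&\text{otherwise.}\end{cases}\tag{2}$$
Within a block, all the values falling in a window are thus moved to one random point of that window. Longer blocks use narrower windows. Given the blocks, each $S_t$ is uniform.

PROPOSITION 2. *Let $\gamma(x)$ be the number of elements of $\mathcal M$ not exceeding $x$. Two independent copies of the process (2) satisfy $V(n)=O(1+\gamma(n))$.*

To prove Theorem 2 we choose $\mathcal M$ sparse and let $w$ decrease slowly.

## 4. DISCUSSION

For independent data, the position of a spurious maximum is a classical subject. Birnbaum and Pyke [1958] showed that the maximizer of the uniform empirical process is uniformly distributed. Ferger [2001] studied change-point estimators when there is no change. Ferger [2005] obtained rates and limit laws for the extremal point when the centering distribution differs from the true one.

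For dependent data, Gaussian limits of empirical processes are available under summable or faster mixing, with suitable entropy conditions (see [Doukhan, Massart, Rio, 1995], [Rio, 1998] and, for recent progress, [Dedecker *et al.*, 2026]). Almost sure descriptions are given by Philipp [1977] and by Dedecker, Merlevède and Rio [2014]. The latter requires $\beta(n)=O(n^{-1-\varepsilon})$. These theorems allow degenerate limits, and they do not reach the non-summable range of Theorem 1(a). We use a Gaussian approximation which changes with the sample size, and we derive the non-degeneracy we need from the mixing condition.

The closest precedent for Theorem 2 is the work of Dehling and Taqqu [1989]. For functions of long memory Gaussian sequences, their limit of the empirical process is a fixed function multiplied by a random variable. If the modulus of that function has a unique maximum, the cross estimator for two independent copies converges to it in probability. This says nothing about the exceptional times when the random factor is close to zero. Our construction controls these times by using many independent factors at once. Renewal processes with long blocks are a familiar source of mixing counterexamples (see [Davydov, 1973]).

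The threshold has a heuristic explanation. Near a point of $\mathcal P$, the fluctuations resemble a Brownian bridge whose variance is multiplied by about $V$. Such a bridge stays below a level $x$ with probability of order $\exp(-CV/x^2)$. The ordinary fluctuations elsewhere exceed $x$ with probability of order $\exp(-Cx^2)$. Optimizing in $x$, the maximum escapes with probability about $\exp(-C\sqrt V)$. Along dyadic values of $T$, these probabilities become summable when $\sqrt V$ outgrows $\log\log T$.

Our example does not show that the four cut-points found in the linguistic corpus are spurious. It concerns one long record per language, as the original consistency theorem does, whereas the corpus consists of many sentences. Moreover, the height $\max|D_T|/T$ tends to zero in the example. What it shows is that the stability of a position is evidence for a cut-point only under a quantitative condition on the dependence.

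## PROOFS

The letter $C$ denotes constants which may depend on the processes and may change from line to line. We use the following coupling [Berbee, 1979]. If successive stretches of a process are separated by gaps of length at least $q$, they can be replaced by independent stretches with the same laws, each differing from the original with probability at most $\beta(q)$. This applies to the pair $(S,S')$, whose mixing coefficient is at most $\beta(q)$.

### The converse theorem

We work under the assumptions of Proposition 1. Since $\beta$ is nonincreasing,
$$\beta(q)\le V(q)/q\le Cq^{-1/2}.$$
For a bounded measurable $f$ and a finite $E\subset\mathbb Z$, let
$$A_E(f)=\sum_{t\in E}\big(f(S_t)-\mathbb Ef(S_0)\big).$$
Define $A'_E$ in the same way, and put $Z_E=A_E-A'_E$. A subscript $n$ stands for $E=\{1,\dots,n\}$. As arguments, an interval stands for its indicator and a point $r$ stands for $\mathbf 1_{[0,r]}$. We write $\|f\|_1=\int|f|\,d(F+F')$.

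The first lemma is a form of the variance inequality of Viennet [1997].

LEMMA 1. *For each $n$ there is an atomless measure $\nu_n\ge F+F'$, of mass at most $4V(n)$, such that for every $E$ of diameter at most $n$,*
$$\mathbb EZ_E(f)^2=\mathbb EA_E(f)^2+\mathbb EA'_E(f)^2\le|E|\int f^2\,d\nu_n .$$

*Proof of Lemma 1.* Let $m_k$ be the total variation measure of the difference between the law of $(S_0,S_k)$ and $F\otimes F$. Its marginals $m_k^1,m_k^2$ are dominated by $2F$ and have mass at most $2\beta_S(k)$. Moreover,
$$2|\operatorname{Cov}(f(S_0),f(S_k))|\le\int f^2\,d(m_k^1+m_k^2).$$
Take $F+\sum_{k\le n}(m_k^1+m_k^2)$ and add the corresponding measure for $S'$. ■

We next show that a sufficiently large fluctuation persists at all later scales. This is a quantitative version of the alternative between tightness and dissipation of mixing sums (compare [Bradley, 1994]).

Let $B=2^{11}$ and $\mathcal B=\{1,B,B^2,\dots\}$. With $Z_n^\circ$ an independent copy of $Z_n$, put
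$$u_f(n,\lambda)=1-|\mathbb Ee^{i\lambda Z_n(f)}|^2=\mathbb E\big[1-\cos\lambda(Z_n(f)-Z^\circ_n(f))\big].$$

LEMMA 2. *There is a constant $C_0$ such that, for all $f$, $n$ and $\lambda>0$, the inequality*
$$u_f(n,\lambda)>C_0(\lambda\|f\|_1)^{1/3}\tag{3}$$
*implies that $u_f(B^jn,64^{-j}\lambda)\ge2^{-j-2}u_f(n,\lambda)$ for every $j\ge0$.*

*Proof of Lemma 2.* We may suppose $\|f\|_1>0$. Write $\varepsilon(\lambda)=(\lambda\|f\|_1)^{1/3}$. Split $\{1,\dots,Bn\}$ into $B$ stretches of length $n$ and delete the last $\min(q,n)$ terms of each. As $\mathbb E|Z_q(f)|\le2q\|f\|_1$, the coupling gives
$$\big|\mathbb Ee^{i\lambda Z_{Bn}(f)}-(\mathbb Ee^{i\lambda Z_n(f)})^B\big|\le4B\lambda q\|f\|_1+2B\beta(q).$$
The left side is thus at most $C\varepsilon(\lambda)$. To see this, take $q=\lceil\varepsilon(\lambda)^{-2}\rceil$ when $\varepsilon(\lambda)\le1$. In the other case the bound is trivial.

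We also have $1-\cos64x\le2B(1-\cos x)$. Hence $u_f(n,\lambda)\ge y\ge0$ implies, for some constant $C_1$,
$$u_f(Bn,\lambda/64)\ge1-\Big(1-\frac y{2B}\Big)^B-\frac{C_1\varepsilon(\lambda)}4\ge\frac y2-\frac{y^2}8-\frac{C_1\varepsilon(\lambda)}4 .$$
Set $C_0=8C_1$, $y_0=u_f(n,\lambda)/2\le1/2$ and $y_j=y_0(2^{-j}+4^{-j})/2$. Then $y_j/2-y_{j+1}=y_04^{-j}/8$. Under (3), both $y_j^2/8$ and $C_1\varepsilon(64^{-j}\lambda)/4$ are at most $y_04^{-j}/16$. By induction, $u_f(B^jn,64^{-j}\lambda)\ge y_j$. ■

We call a pair $(n,\lambda)$ with $n\in\mathcal B$ which satisfies (3) a *seed* of $f$. Let $\sigma(f)$ be the supremum of $u_f(n,\lambda)/(n\lambda^2)$ over the seeds of $f$, with $\sigma(f)=0$ if there is none. By definition,
$$u_f(n,\lambda)\le\sigma(f)\,n\lambda^2+C_0(\lambda\|f\|_1)^{1/3}\qquad(n\in\mathcal B,\ \lambda>0).\tag{4}$$
Since (3) is an open condition on $f$, the function $\sigma$ is lower semicontinuous for $\|\cdot\|_1$. We can therefore define
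$$f_{r,\theta}=\mathbf 1_{[0,r]}-\theta\,\mathbf 1_{[0,c]},\qquad\sigma_*(r)=\min_{|\theta|\le1}\sigma(f_{r,\theta}).$$
Let $\theta(r)$ attain this minimum.

LEMMA 3. *There is $r\in I$ with $\sigma_*(r)>0$.*

*Proof of Lemma 3.* We begin with two observations.

First, $\sigma(f)=\sigma(g)=0$ implies $\sigma(f-g)=0$. Indeed, (4) gives $u_{f-g}\le2u_f+2u_g=O(\lambda^{1/3})$ uniformly in $n\in\mathcal B$. By Lemma 2, a seed of $f-g$ would then yield $2^{-j}=O(4^{-j})$.

Second, put $\varepsilon=1/(10B)$. There is $\delta\in(0,1)$ such that, whenever $\sigma(g)=0$ and $\|g\|_1\le\delta$,
$$\mathbb P(|A_n(g)|>3\varepsilon)\le\varepsilon\qquad(n\in\mathcal B).\tag{5}$$
Indeed, the independence of the two languages gives $1-|\mathbb Ee^{i\lambda A_n(g)}|^2\le u_g(n,\lambda)$. Apply (4) and the truncation inequality for characteristic functions. For small $\delta$, two independent copies of $A_n(g)$ differ by more than $\varepsilon$ with probability at most $\varepsilon$. So there are numbers $b_n$ with $\mathbb P(|A_n(g)-b_n|>\varepsilon)\le\varepsilon$.

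Now $A_{Bn}(g)$ is a sum of $B$ variables distributed as $A_n(g)$, and $(B+1)\varepsilon<1$. Hence $|b_{Bn}-Bb_n|\le(B+1)\varepsilon$. By Lemma 1, $b_n/n\to0$. Summing the increments of $b_{B^jn}/(B^jn)$ gives $|b_n|\le\varepsilon(B+1)/(B-1)\le2\varepsilon$, which proves (5).

Suppose that $\sigma_*$ vanishes on $I$. Choose an interval $I_0\subset I$ with $F(I_0)=\eta>0$ and $(F+F')(I_0)\le\delta/2$. Take $m+1$ points of $I_0$ whose $F$-values are spaced by $\eta/m$. Two of them, $r<r'$, satisfy $|\theta(r')-\theta(r)|\le2/m$. Put
$$\theta'=\theta(r')-\theta(r),\qquad g=\mathbf 1_{(r,r']}-\theta'\,\mathbf 1_{[0,c]} .$$
By the two observations, $g$ satisfies (5) when $m$ is large.

Let $z=F(r')-F(r)\in[\eta/m,1/2]$, and choose $n\in\mathcal B$ with $1/(2B)<nz\le1/2$. The variable $A_n((r,r'])$ is an integer minus $nz$, so its modulus is always at least $5\varepsilon$. On the other hand, Lemma 1 gives
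$$\mathbb E|\theta'A_n(c)|\le Cm^{-1}n^{2/3}\le Cm^{-1/3}\eta^{-2/3}\longrightarrow0\quad(m\to\infty).$$
This contradicts (5). ■

Fix for the moment a point $r_0\in I$ and a closed interval $U\subset I$ which is a neighborhood of $c$ in $[0,1]$. They will be chosen in Lemma 6. Let $n\in\mathcal B$ be large, and put
$$\ell=\log n,\qquad\nu=\nu_{n^2},\qquad v=\nu([0,1]).$$
Then $2\le v\le C(\log\ell)^2$. Choose a grid $\Gamma\subset I$ with at most $\ell^{11}$ points whose cells have $\nu$-mass at most $\ell^{-10}$. We include in it $c$, $r_0$ and the endpoints of $I$ and $U$. For a function $z$ on $\Gamma$, set
$$\|z\|=\max_\Gamma|z|,\qquad\Phi(z)=z(r_0)-\max_{\Gamma\cap U}|z| .$$
The function $\Phi$ is 2-Lipschitz for this norm.

Decompose the ordered grid dyadically, as in the Rademacher-Menshov inequality. Each $Z_E(r)$ is a sum of at most one increment from each of at most $2+\log_2|\Gamma|$ levels. If $E$ has diameter at most $n^2$, the variances on a level add up to at most $|E|v$. Thus
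$$\mathbb E\|Z_E\|^2\le H|E|,\qquad H=(2+\log_2|\Gamma|)^2v=O((\log\ell)^4).\tag{6}$$

LEMMA 4. *For large $n$ and $n\le T\le n^2$, with probability at least $1-3/\ell$,*
$$\sup_U|Z_T|\le\max_{\Gamma\cap U}|Z_T|+3\sqrt T .$$

*Proof of Lemma 4.* We first show that, outside an event of probability $(1+o(1))/\ell$,
$$A_T(J)\ge-\sqrt T\quad\text{for every interval }J\text{ contained in a cell.}\tag{7}$$
Let $q=\lceil\sqrt T\rceil$. Split $\{1,\dots,T\}$ into at most $q$ stretches of length $q$, the last possibly shorter. Apply the coupling separately to the odd and the even stretches. The expected number of changed stretches is at most $q\beta(q)\le\ell$. With probability at least $1-1/\ell$, at most $\ell^2$ of them are changed.

Let $N_i$ count the visits to $J$ in stretch $i$. Put $h=q\ell^{-3}$ and $X_i=\min(N_i,h)$. We have $\mathbb EN_i\le h/2$ and $\operatorname{Var}X_i\le\operatorname{Var}N_i\le q\ell^{-10}$. Therefore
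$$\mathbb E(N_i-X_i)\le\frac{\operatorname{Var}N_i}{2h}\le\ell^{-7}.$$
Write $X_i^*$ for the coupled versions. On the event above, simultaneously for all $J$,
$$A_T(J)\ge\sum_i(X_i^*-\mathbb EX_i^*)-q/\ell-q\ell^{-7}.$$
By Bernstein's inequality, the odd and even parts of the sum each fall below $-q/8$ with probability at most $e^{-\ell^3/C}$.

Take a union bound over the intervals, contained in a cell, whose endpoints are points of $\Gamma$ or chosen $F$-quantiles of order $j/T$. There are at most $n^5$ of them. Any $J$ contains such an interval $J'$, possibly empty, with $F(J\setminus J')\le2/T$. Then $A_T(J)\ge A_T(J')-2$, and (7) follows. The same argument applies to $A'_T$.

For $r$ in a cell $K=(a,b]$, apply these bounds to $(a,r]$ and $(r,b]$. They give
$$|Z_T(r)|\le\max(|Z_T(a)|,|Z_T(b)|)+\min(A_T(K),A'_T(K))+2\sqrt T .$$
By independence and Chebyshev's inequality, the minimum exceeds $\sqrt T$ with probability at most $\ell^{-20}$. There are at most $\ell^{11}$ cells. ■

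Let $\mathcal K$ be the set of powers of two in $[n^{1/10},n^{1/5}]$. For $k\in\mathcal K$, put
$$y=\big(Z_n(r)/\sqrt n\big)_{r\in\Gamma},\qquad\tilde y=y\,\mathbf 1\{\|y\|\le\sqrt k\}.$$
Let $G_k$ be a centered Gaussian vector with the covariance of $\tilde y$.

The next lemma uses the smoothing of maxima found in Chernozhukov, Chetverikov and Kato [2014]. The idea of truncating the variance and summing the errors over scales is that of Friedman, Katz and Koopmans [1966].

LEMMA 5. *There are $\varepsilon_k\ge0$ with $\sum_{k\in\mathcal K}\varepsilon_k=O((\log\ell)^6)$ such that*
$$\mathbb P\big(\Phi(Z_{kn})>5\sqrt{kn}\big)\ge\mathbb P(\Phi(G_k)\ge9)-\varepsilon_k .$$

*Proof of Lemma 5.* Split $\{1,\dots,kn\}$ into $k$ stretches of length $n$ and delete the last $q=\lceil\sqrt n\rceil$ terms of each. Couple what remains with independent stretches, and complete these independently to length $n$. This produces independent copies $y_1,\dots,y_k$ of $y$.

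The argument for (6) applies both to the deleted terms and to the added terms. Hence
$$\Big\|Z_{kn}/\sqrt{kn}-k^{-1/2}\sum_i y_i\Big\|\le1\tag{8}$$
except with probability at most $k\beta(q)+8Hq/n=O(n^{-1/4})$.

Let $a=\log(2|\Gamma|)$, and define
$$\tilde\Phi(z)=z(r_0)-a^{-1}\log\sum_{r\in\Gamma\cap U}\big(e^{az(r)}+e^{-az(r)}\big).$$
Then $\Phi-1\le\tilde\Phi\le\Phi$. Fix a smooth nondecreasing $\chi$ equal to 0 on $(-\infty,7]$ and to 1 on $[8,\infty)$. The function $\Psi=\chi\circ\tilde\Phi$ satisfies
$$\mathbf 1\{\Phi\ge9\}\le\Psi\le\mathbf 1\{\Phi>7\}.$$
Its first and third derivatives in a direction $z$ are bounded by $C\|z\|$ and $Ca^2\|z\|^3$.

Set
$$\rho_k=\mathbb E\min\big(k^{-1/2}\|y\|^3,\ k^{1/2}\|y\|\big).$$
Each of $k\,\mathbb P(\|y\|>\sqrt k)$, $\sqrt k\,\|\mathbb E\tilde y\|$ and $k^{-1/2}\mathbb E\|\tilde y\|^3$ is at most $\rho_k$. Truncate the $y_i$, center them, and replace them one at a time by independent copies of $G_k$. Taylor's formula gives
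$$\Big|\mathbb E\Psi\Big(k^{-1/2}\sum_i y_i\Big)-\mathbb E\Psi(G_k)\Big|\le Ca^2\big(\rho_k+k^{-1/2}\mathbb E\|G_k\|^3\big).$$
Here $\mathbb E\|G_k\|^3\le C|\Gamma|v^{3/2}$. Splitting the sum over $k$ at $k=\|y\|^2$ leaves two geometric series, so
$$\sum_{k\in\mathcal K}\rho_k\le C\,\mathbb E\|y\|^2\le CH.$$
Together with (8), this proves the lemma. ■

LEMMA 6. *One can choose $r_0$ and $U$ so that $\mathbb P(\Phi(G_k)\ge9)\ge\ell^{-1/4}$ for all large $n\in\mathcal B$ and all $k\in\mathcal K$. If $V$ is bounded, the lower bound can be replaced by a positive constant.*

*Proof of Lemma 6.* Write $G=G_k$ and set $G(0)=0$. Truncation and centering do not increase second moments, so $\mathbb E(G(r')-G(r))^2\le\nu((r,r'])$.

*Step 1: small balls.* For every $x>0$,
$$\mathbb P(\|G\|\le x)\ge\exp\big(-C(1+v/x^2)\big).\tag{9}$$
This is a standard chaining estimate (see [Li, Shao, 2001]), and we recall the argument. Dyadic subdivision according to $\nu$ writes each $G(r)$ as a sum of one increment from each level $i\ge1$. Level $i$ has at most $2^i$ increments, each of variance at most $2^{2-i}v$.

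Let $i_0=\lceil\log_2(1+v/x^2)\rceil$. If every increment of level $i$ has modulus at most $x2^{-|i-i_0|/4}/12$, then $\|G\|\le x$. By the inequality of Šidák [1967], the probability of these symmetric constraints is at least the product of their probabilities. With $\zeta$ standard normal, the logarithm of this product is at least
$$2^{i_0}\sum_{j\in\mathbb Z}2^j\log\mathbb P\big(|\zeta|\le2^{j/2-|j|/4}/24\big)=-C2^{i_0}.$$

*Step 2: a direction in which $\Phi$ increases.* Suppose that $\sigma_*(r_0)>s>0$. We show that, for a suitable $U$ and all large $n$,
$$\mathbb P(\Phi(G)\ge9)\ge e^{-4(2x+9)^2/s}\,\mathbb P(\|G\|\le x)\qquad(x>0).\tag{10}$$
The segment $\{f_{r_0,\theta}:|\theta|\le1\}$ is compact for $\|\cdot\|_1$. So there are $\delta>0$ and finitely many pairs $(n_0,\lambda_0)$ with the following property. Every $f$ within distance $\delta$ of the segment has one of these pairs as a seed, with $u_f(n_0,\lambda_0)>sn_0\lambda_0^2$.

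Choose $U$ with $(F+F')(U)<\delta$. The property then applies to every function
$$f=\mathbf 1_{[0,r_0]}-\sum_{r\in\Gamma\cap U}\alpha_r\mathbf 1_{[0,r]},\qquad\sum_r|\alpha_r|\le1 .$$
Write $n=B^jn_0$ and take $\lambda=64^{-j}\lambda_0$. Lemma 2 gives, uniformly in these $f$,
$$u_f(n,\lambda)\ge sn\lambda^2/4,\qquad n\lambda^2=2^{-j}n_0\lambda_0^2\ge n^{-1/11}/C .$$
On the other hand, $1-\cos z\le z^2/2$ gives
$$u_f(n,\lambda)\le n\lambda^2\operatorname{Var}\Big(G(r_0)-\sum_r\alpha_rG(r)\Big)+4\,\mathbb P(\|y\|>\sqrt k).$$
The last probability is at most $Hn^{-1/10}=o(n^{-1/11})$. For large $n$, all these variances are therefore at least $s/8$.

Represent $G(r)=\langle g,e_r\rangle$, where $g$ is a standard Gaussian vector. The compact convex set of vectors $e_{r_0}-\sum_r\alpha_re_r$ is at distance at least $\sqrt{s/8}$ from the origin. Let $e$ be the unit vector pointing to its nearest point. Then $h(r)=\langle e,e_r\rangle$ satisfies $\Phi(h)\ge\sqrt{s/8}$.

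With $R=(2x+9)\sqrt{8/s}$, the inequality $\|G-Rh\|\le x$ implies $\Phi(G)\ge9$. For any symmetric Borel set $K$, the usual Gaussian shift formula gives
$$\mathbb P(g\in Re+K)=e^{-R^2/2}\,\mathbb E\big[\cosh(R\langle g,e\rangle);\,g\in K\big]\ge e^{-R^2/2}\,\mathbb P(g\in K).$$
This proves (10).

If $V$ is bounded, Lemma 3, (9) and (10) with $x=1$ finish the proof. Otherwise we distinguish two cases.

*Step 3: $\sigma_*$ is unbounded on $I$.* Take $x^2=\kappa\log\ell$. Since $v\le C(\log\ell)^2$, we can fix $\kappa$ so that the right side of (9) is at least $\ell^{-1/10-o(1)}$. Then choose $r_0$ with $\sigma_*(r_0)>s=160\kappa$. The right side of (10) is at least $\ell^{-1/5-o(1)}$, as required.

*Step 4: $\sigma_*$ is bounded on $I$.* Choose $r_0$ by Lemma 3 and fix $s\in(0,\sigma_*(r_0))$. In this case (9) can be improved.

For $r\in\Gamma$, let
$$X=y(r)-\theta(r)y(c),\qquad\tilde X=\tilde y(r)-\theta(r)\tilde y(c).$$
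Take $\lambda=1/(4\sqrt{kn})$. If neither $y$ nor an independent copy $y^\circ$ is truncated, then $\lambda\sqrt n\,|X-X^\circ|\le1$. We use $1-\cos z\ge z^2/3$ for $|z|\le1$, followed by (4) and $k\le n^{1/5}$:
$$2\,\mathbb P(\|y\|\le\sqrt k)\,\mathbb E\tilde X^2-2(\mathbb E\tilde X)^2\le\frac{3\,u_{f_{r,\theta(r)}}(n,\lambda)}{n\lambda^2}\le C+Ck(kn)^{-1/6}\le C .$$
Since $\mathbb P(\|y\|>\sqrt k)\le H/k$ and $|\mathbb E\tilde X|\le2H/\sqrt k$, we obtain $\operatorname{Var}(G(r)-\theta(r)G(c))\le C$.

Consequently $G^\perp=G-\mathbb E[G\mid G(c)]$ has bounded variances. Its increments are still dominated by $\nu$, and $G^\perp(c)=0$. The entropy bound of Dudley [1967] yields
$$\mathbb E\|G^\perp\|\le C\int_0^C\sqrt{\log(2+v/\varepsilon^2)}\,d\varepsilon\le C\sqrt{\log v}.$$
The vector $G-G^\perp$ is independent of $G^\perp$. It is a standard normal variable times a fixed vector of norm at most $\sqrt v$. For $x=1+2\,\mathbb E\|G^\perp\|$, it follows that $\mathbb P(\|G\|\le x)\ge1/(C\sqrt v)$. Now (10) gives
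$$\mathbb P(\Phi(G)\ge9)\ge v^{-C}=\ell^{-o(1)}.\qquad■$$

*Proof of Proposition 1.* Take $r_0$ and $U$ from Lemma 6, and let $J=\lfloor\sqrt\ell\rfloor$. For large $n$ we can choose $k_0,\dots,k_J\in\mathcal K$ with $k_j\ge\ell^2k_{j-1}$. Put $T_j=k_jn$. For $1\le j\le J$, define
$$\tau_j=2T_{j-1}+T_j,\qquad E_j=\{2T_{j-1}+1,\dots,\tau_j\},\qquad\mathcal E_j=\big\{\Phi(Z_{E_j})>5\sqrt{T_j}\big\}.$$
By stationarity and Lemmas 5 and 6,
$$\sum_j\mathbb P(\mathcal E_j)\ge J\ell^{-1/4}-O((\log\ell)^6)\longrightarrow\infty .$$
The sets $E_j$ are separated by gaps of length at least $n$. The probability that no $\mathcal E_j$ occurs is therefore at most $\exp(-\sum_j\mathbb P(\mathcal E_j))+J\beta(n)$, which tends to zero.

Apply (6) at time $2T_{j-1}$ and Lemma 4 at time $\tau_j\le3T_j/2$. Outside an event of probability $4/\ell$,
$$\|Z_{2T_{j-1}}\|\le\tfrac12\sqrt{T_j},\qquad\sup_U|Z_{\tau_j}|\le\max_{\Gamma\cap U}|Z_{\tau_j}|+4\sqrt{T_j}.$$
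When these bounds hold, $\mathcal E_j$ implies $\Omega_{\tau_j}$. Since $4J/\ell\to0$, the probability of $\bigcup_{T\ge n}\Omega_T$ tends to one. These events decrease with $n$, so their intersection has probability one.

If $V$ is bounded, the average of the $\mathbb P(\mathcal E_j)$ stays bounded away from zero. The same is then true of $\max_j\mathbb P(\Omega_{\tau_j})$. ■

*Proof of Theorem 1.* The processes are mixing, hence ergodic, so $D_T/T\to F-F'$ uniformly, almost surely. Any limit of $\hat c_T$ therefore maximizes $|F-F'|$.

Let $O$ be the set of points having a neighborhood in $[0,1]$ on which $F-F'$ is constant. If $F=F'$, then $O=[0,1]$. On each region, $F-F'$ is either constant or strictly monotone. A maximizer outside $O$ is thus some $c_j$ with $1\le j\le N$. Moreover, $p(j-1)-p'(j-1)$ and $p(j)-p'(j)$ have nonpositive product and are not both zero. Such a cut-point is genuine.

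Now let $c\in O$, and apply Proposition 1 on an interval $I$ where $F-F'$ is constant. By first exchanging the languages if necessary, we may suppose this constant nonnegative. On $\Omega_T$ we then have $D_T(r_0)>\sup_U|D_T|$, so $\hat c_T\notin U$.

If $V$ is bounded, this excludes convergence in probability to $c$, and proves (b). In case (a), almost surely $\hat c_T$ does not converge to any point of the interior of $U$ relative to $[0,1]$. Countably many such interiors cover $O$. ■

### The example

The blocks which start at positive times, together with their contents, are independent and identically distributed. Their lengths have the law of $L_0$.

*Proof of Proposition 2.* Let $\tau$ be the first positive regeneration time. Start a second construction at time 1, using only the variables with positive indices. It is independent of $(S_t)_{t\le0}$ and agrees with $S$ from time $\tau$ on. Hence $\beta_S(n)\le2\,\mathbb P(\tau>n)$.

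Let $q_j=\prod_{k=1}^j\mathbb P(L_0\le k)$, which decreases to $q_\infty>0$. Decomposing the event that $i\ge1$ is a regeneration time according to $\tau$ gives $q_\infty=\sum_{s\le i}\mathbb P(\tau=s)\,q_{i-s}$. Equivalently,
$$q_\infty\,\mathbb P(\tau>i)=\sum_{s\le i}\mathbb P(\tau=s)\,(q_{i-s}-q_\infty).$$
Sum over $i\le n$ and use $q_j-q_\infty\le\sum_{k>j}\mathbb P(L_0>k)$. We get
$$q_\infty\sum_{i\le n}\mathbb P(\tau>i)\le\sum_{k\ge1}\min(k,n)\,\mathbb P(L_0>k)\le\sum_{M\in\mathcal M}\frac{\min(M,n)}M\le\gamma(n)+2.\qquad■$$

*Proof of Theorem 2.* Put $\varphi(n)=\log\log n$ in case (a) and $\varphi(n)=1$ in case (b). Limits and orders of magnitude of random quantities are understood almost surely in case (a), and in probability in case (b).

*Step 1: the parameters.* For $j\ge4$, let $g(j)=\lfloor\inf_{n\ge2^j}\varphi(n)\sqrt{a_n}\rfloor$. Starting from the empty set, include $2^j$ in $\mathcal M$ exactly when $\gamma(2^{j-1})<g(j)$. Then $\gamma(2^j)\le g(j)$ and $\gamma(2^{2j})\ge\min(g(j),j)$. It follows that
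$$\gamma(n)=o(a_n),\qquad\gamma(\sqrt n)/\varphi(n)^2\to\infty .$$
Proposition 2 gives $V(n)\le a_n$ for large $n$.

Set $m(R)=\lceil(\varphi(R)^2\gamma(\sqrt R))^{1/4}\rceil$. If $w$ decreases slowly enough, then
$$\frac{m(R)}{\varphi(R)}\to\infty,\qquad\frac{w(R)^2\,\gamma(\sqrt R)}{m(R)^2}\to\infty.\tag{11}$$

*Step 2: fluctuations away from $\mathcal P$.* For every $\eta>0$,
$$\sup_{\operatorname{dist}(r,\mathcal P)\ge\eta}\Big|\sum_{t=1}^T\big(\mathbf 1\{S_t\le r\}-r\big)\Big|=O\big(\sqrt{T\varphi(T)}\big).\tag{12}$$
For such $r$, the indicators $\mathbf 1\{S_t\le r\}$ and $\mathbf 1\{Y_t\le r\}$ agree unless the length $M$ of the block containing $t$ satisfies $w(M)\ge\eta$. There are finitely many such lengths.

Fix one of these lengths and one position within the block. The values of $S$ at that position in successive blocks of that length are independent and uniform. So are the values of $Y$. Up to a bounded contribution from the initial block, the sum in (12) is therefore a signed sum of a fixed number of centered empirical counts. Each is based on at most $T$ initial terms of an independent uniform sequence.

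In case (a), (12) follows from the Chung-Smirnov law of the iterated logarithm [Chung, 1949]. In case (b), it follows from the Dvoretzky-Kiefer-Wolfowitz inequality and Doob's maximal inequality.

*Step 3: independent signs near $\mathcal P$.* Fix $c\in\mathcal P$. For $R=2^k$, write $m=m(R)$ and $x=\sqrt{Rm}$. We will prove that, for $T\in[R,2R]$,
$$\sup_{r\in[c,\,c+w(R)]}|D_T(r)|\ge x/4.\tag{13}$$
In case (a) this will hold almost surely for all large $T$. In case (b) it will hold with probability tending to one as $T\to\infty$.

Number the blocks starting at positive times, and let $M_i$ be their lengths. Let $n(T)$ be the number of them completed by time $T$. Primes refer to the second language. Since $\mathbb EL_0<2$, almost surely for large $R$ we have $n(T),n'(T)\in(R/2,2R]$, and every block meeting $[1,2R]$ has length at most $R$.

Block $i$ moves a number $N_i$ of values to a point $z_i\in[c,c+w(M_i)]$. Given $M_i$, the variable $N_i$ is binomial with parameters $M_i$ and $w(M_i)$, while $z_i$ is uniform and independent of $N_i$.

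Divide $(c,c+w(R)]$ into $m$ equal cells. Let $\psi_j$ equal $1$ on the left half of cell $j$, $-1$ on its right half, and $0$ elsewhere. Put
$$h_{ij}=N_i\,\psi_j(z_i)\,\mathbf 1\{M_i\le R\},\qquad H_j(n,n')=\sum_{i\le n}h_{ij}-\sum_{i\le n'}h'_{ij}.$$
The window of a block of length at most $R$ contains all the cells. Such a block therefore has values in at most one cell, and contributes $h_{ij}$ to $\sum_t\psi_j(S_t)$. Let $\mathcal G$ be generated by the two block partitions and by all the $|h_{ij}|$ and $|h'_{ij}|$. Given $\mathcal G$, the nonzero terms have independent fair signs.

Call cell $j$ *heavy* if
$$Q_j=\sum_{i\le R/2}\min(h_{ij}^2/x^2,1)\ge100.$$
Keeping only the lengths $M\le\sqrt R$, we find
$$\mathbb EQ_j\ge\frac R{2x^2}\sum_{M\in\mathcal M,\ M\le\sqrt R}M^{-2}\,(Mw(M))^2\,\frac{w(R)}{m\,w(M)}\ge\frac{w(R)^2\,\gamma(\sqrt R)}{2m^2}.$$
This tends to infinity by (11). The sum of the $Q_j$ over any fixed set of cells is a sum of independent variables in $[0,1]$, one for each block. Apply Chernoff's bound to each of the at most $2^m$ sets of $\lceil m/2\rceil$ cells. For large $R$, it shows that at least $m/2$ cells are heavy, with probability at least $1-e^{-m}$.

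A sum of independent fair signs with real coefficients has modulus at least half its standard deviation with probability at least $3/16$, by the Paley-Zygmund inequality. Thus, for a heavy cell and $n\ge R/2$,
$$\mathbb P\big(|H_j(n,n')|\ge5x\mid\mathcal G\big)\ge3/16.\tag{14}$$

To obtain (13), it suffices to find five cells with $|H_j(n(T),n'(T))|\ge x$. Indeed, there are at most four incomplete blocks in the two samples, and they affect at most four cells. For a remaining cell, with endpoints $a,b$,
$$H_j(n(T),n'(T))=2D_T\big(\tfrac{a+b}2\big)-D_T(a)-D_T(b).$$

In case (b), the indices $n(T),n'(T)$ are $\mathcal G$-measurable and the cells are conditionally independent. Since $m\to\infty$, (14) provides five such cells with probability tending to one.

*Step 4: all large times in case (a).* Here $m/\log k\to\infty$. Divide the integers of $(R/2,2R]$ into at most $2k^5$ segments of length at most $R/k^5$. For large $k$ we have $\mathbb E\min(M_i^2,x^2)\le\gamma(x)+3\le k+3$. So the sum of $\min(M_i^2/x^2,1)$ over a segment has mean $O(k^{-4})$.

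By Chernoff's bound, this sum is at least 2 with probability $O(k^{-8})$. Outside an event of probability $O(k^{-3})$, it is less than 2 for all segments and both languages. Suppose that this holds and that at least $m/2$ cells are heavy. Both events belong to $\mathcal G$.

Fix one segment for each language. Each contains at most one block of length at least $x$. Discard the cells, at most two, in which these blocks have a nonzero term. In any other cell, the squares of the terms of either segment add up to at most $2x^2$. By Kolmogorov's inequality, the partial sums along each segment stay in $[-2x,2x]$ with conditional probability at least $1/2$.

Apply (14) at the pair of indices immediately preceding the two segments. The three events involve disjoint sets of signs. With conditional probability at least $3/64$, a remaining heavy cell therefore satisfies $|H_j(n,n')|\ge x$ for all $n,n'$ in the two segments.

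There are at least $m/2-2$ such cells, and they are conditionally independent. Fewer than five succeed with probability at most $Ce^{-m/C}$. Summing over pairs of segments, the total probability of failure at scale $k$ is at most
$$e^{-m}+O(k^{-3})+Ck^{10}e^{-m/C}.$$
This is summable in $k$. The Borel-Cantelli lemma proves (13) for all large $T$.

*Step 5: conclusion.* Since $a,b\notin\mathcal P$, (12) shows that each sample has $T(b-a)+O(\sqrt{T\varphi(T)})$ points in $(a,b)$. Multiply the difference of the two conditional empirical distribution functions by $T(b-a)$. The result is
$$D_T(r)+O\big(\sqrt{T\varphi(T)}\big),$$
uniformly in $r\in(a,b)$.

By (12), this is $O(\sqrt{T\varphi(T)})$ outside any fixed neighborhood of $\mathcal P\cap(a,b)$. By (11) and (13), its maximal modulus divided by $\sqrt{T\varphi(T)}$ tends to infinity. Hence the distance from the maximizer to $\mathcal P\cap(a,b)$ tends to zero, almost surely in case (a) and in probability in case (b). ■

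## REFERENCES

BERBEE H., *Random walks with stationary increments and renewal theory*, Mathematical Centre Tracts 112, Amsterdam, 1979.

BIRNBAUM Z.W., PYKE R., "On some distributions related to the statistic $D_n^+$", *Ann. Math. Statist.* 29, 1958, p. 179-187.

BRADLEY R.C., "On the dissipation of partial sums from a stationary strongly mixing sequence", *Stochastic Process. Appl.* 54, 1994, p. 281-290.

CASSANDRO M., COLLET P., DUARTE D., GALVES A., GARCIA J., "A stochastic model for the speech sonority", *Mathématiques et sciences humaines* 180, 2007, p. 43-55.

CHERNOZHUKOV V., CHETVERIKOV D., KATO K., "Gaussian approximation of suprema of empirical processes", *Ann. Statist.* 42, 2014, p. 1564-1597.

CHUNG K.L., "An estimate concerning the Kolmogoroff limit distribution", *Trans. Amer. Math. Soc.* 67, 1949, p. 36-50.

DAVYDOV Yu.A., "Mixing conditions for Markov chains", *Theory Probab. Appl.* 18, 1973, p. 312-328.

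DEDECKER J., KROLL M., MERLEVÈDE F., WENDLER M., "The empirical process of strongly mixing data", arXiv:2612.26461, 2026.

DEDECKER J., MERLEVÈDE F., RIO E., "Strong approximation of the empirical distribution function for absolutely regular sequences in $\mathbb R^d$", *Electron. J. Probab.* 19, 2014, p. 1-56.

DEHLING H., TAQQU M.S., "The empirical process of some long-range dependent sequences with an application to U-statistics", *Ann. Statist.* 17, 1989, p. 1767-1783.

DOUKHAN P., MASSART P., RIO E., "Invariance principles for absolutely regular empirical processes", *Ann. Inst. H. Poincaré Probab. Statist.* 31, 1995, p. 393-427.

DUDLEY R.M., "The sizes of compact subsets of Hilbert space and continuity of Gaussian processes", *J. Funct. Anal.* 1, 1967, p. 290-330.

FERGER D., "Analysis of change-point estimators under the null hypothesis", *Bernoulli* 7, 2001, p. 487-506.

FERGER D., "On the minimizing point of the incorrectly centered empirical process and its limit distribution in nonregular experiments", *ESAIM Probab. Stat.* 9, 2005, p. 307-322.

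FRIEDMAN N., KATZ M., KOOPMANS L.H., "Convergence rates for the central limit theorem", *Proc. Nat. Acad. Sci. USA* 56, 1966, p. 1062-1065.

LI W.V., SHAO Q.-M., "Gaussian processes: inequalities, small ball probabilities and applications", *Handbook of Statistics* 19, 2001, p. 533-597.

PHILIPP W., "A functional law of the iterated logarithm for empirical distribution functions of weakly dependent random variables", *Ann. Probab.* 5, 1977, p. 319-350.

RIO E., "Processus empiriques absolument réguliers et entropie universelle", *Probab. Theory Related Fields* 111, 1998, p. 585-608.

ŠIDÁK Z., "Rectangular confidence regions for the means of multivariate normal distributions", *J. Amer. Statist. Assoc.* 62, 1967, p. 626-633.

VIENNET G., "Inequalities for absolutely regular sequences: application to density estimation", *Probab. Theory Related Fields* 107, 1997, p. 467-492.
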